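# Compressing Sparse Random Graphs with Unlabelled Side Information: Optimal Rates in Almost Linear Time When Tree Correlation Is Testable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless compression of a sparse random graph, or of its structure, when the decoder holds a correlated graph without vertex labels. The graphs are Erdős–Rényi graphs with average degree $d$ that share a fixed fraction $s$ of their edges. Either $d\ge1$ is fixed, or $d\to\infty$ with $\log d=o(\log n/\log\log n)$. We first show that, to first order, the side information saves $\log n$ bits per independent cycle of the common subgraph. Our main result is that randomized codes running in time $n^{1+o(1)}$ approach the minimum rate, and every point of the Slepian–Wolf region, in two cases. In the first, $d$ is fixed and the limiting Galton–Watson trees admit a one-sided correlation test. In the second, $d\to\infty$ and $s>\sqrt\alpha$, where $\alpha\approx0.338$ is Otter's constant. Conversely, a polynomial-time code that gains any rate from the side information gives a polynomial-time correlation test for the graphs. If such tests do not exist for $s<\sqrt\alpha$, as is conjectured, then for $d\to\infty$ the best polynomial-time rate drops from $1$ to $1-s$ as $s$ crosses $\sqrt\alpha$.

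## I. Introduction

Large networks are often released with the identities of their nodes removed. Such a release is correlated with other records of the same population, so it should reduce the cost of storing or transmitting them. This is a Slepian–Wolf problem [3] in which the decoder does not know which part of its side information corresponds to which part of the source.

Nikpey, Sarkar and Saeedi Bidokhti [2] introduced the problem and gave an achievable rate. Vippathalla, Badiu and Coon [1] found the minimum rate for dense correlated Erdős–Rényi graphs, where removing the labels costs nothing to first order. They left open the regimes in which the edge distribution depends on $n$. Their decoder searches a random bin and tries every labelling of the side information. Since most large networks are sparse, and such a search is out of reach, we ask: *how much does an unlabelled sparse graph help, and how much of that help can an efficient code obtain?*

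The natural plan is to align the two graphs and then decode as if they were labelled. Sparse graphs can be aligned efficiently when the correlation is strong enough. At fixed degree, partial alignment takes polynomial time whenever a correlation test exists for the limiting trees [6], which is the case if $s>\sqrt\alpha$ and $d$ is large [7]. The same threshold appears at growing degree [8], where time $n^{2+o(1)}$ is now known for polylogarithmic degrees [9]. For $s<\sqrt\alpha$ there is evidence that even detecting the correlation is hard [10].

The plan is circular, however, because these algorithms read the graph that the decoder is trying to recover. Sending a random fraction $x$ of the edges first does not help enough. It lowers the correlation to about $s\sqrt x$, so a constant fraction must be sent at full price, and a constant amount of rate is lost.

Earlier coding results do not cover this situation. Delgosha and Anantharam [4] found the rate region for sparse graphs with a common labelling. Mitzenmacher and Morgan [5] reconciled unlabelled random graphs efficiently when they differ in a small number of edges. Here they may differ in a constant fraction.

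### A. Summary of Contributions

All results are for the degree range in the abstract. Rates are normalized so that a labelled graph alone has rate $1$.

- Theorem 1 gives the minimum rate and the Slepian–Wolf region for every $s$, when at least one of the two objects is unlabelled.
- Theorem 2, the main result, attains the interior of this region in time $n^{1+o(1)}$. It assumes that $d$ is fixed and the trees are testable, or that $d\to\infty$ and $s>\sqrt\alpha$. At fixed degree, testability is conjectured to be necessary even for efficient partial alignment with both graphs in hand [6].
- Theorem 3 reduces correlation detection to compression. It gives a converse for $s<\sqrt\alpha$, conditional on the hardness of detection.

The code never computes an alignment. Each encoder sends an $O(n)$-bit sketch containing the neighbourhoods of a few random vertices, and then sends its edges in random batches. Once the decoded common subgraph has a giant component, the sketches let the decoder narrow down almost every vertex of that component to $n^{o(1)}$ positions. A new common edge inside the component then costs $o(\log n)$ bits. These are essentially all the edges that close a cycle, so the total saving matches the converse.

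Several ingredients are borrowed. The tree polynomials and their second moments are from [7], and our amplification step resembles arguments in [7], [12]. Growing a matching from seeds appears in [13], [14]. Parity checks for side information go back to [15], and source splitting to [16]. The quantity in Theorem 1 also appears in Du's heuristic analysis of alignment [11].

### B. Notation

Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. We write "w.h.p." for "with probability tending to one". The notation $X_n=o_P(a_n)$ means that $X_n/a_n\to0$ in probability, and $x_+=\max(x,0)$.

### C. Organization

Section II sets up the problem, and Section III finds the minimum rate. Section IV constructs the codes. Section V gives the computational converse, and Section VI discusses what remains open.

## II. Sparse Graph Compression with Side Information

### A. Preliminaries

Graphs are simple and have vertex set $[n]$. The *structure* of a graph is its isomorphism class. Let $|G|$ be the number of edges of $G$, let $\operatorname{rk}G$ be the number of edges in a maximal spanning forest, and let $\operatorname{cyc}G=|G|-\operatorname{rk}G$. All spanning forests below are maximal.

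Let $\theta=\theta(\lambda)$ be the largest root of $1-\theta=e^{-\lambda\theta}$. It is the survival probability of a Poisson$(\lambda)$ branching process. Put
$$\zeta(\lambda)=\int_0^\lambda\theta(x)^2\,dx=\lambda\theta(2-\theta)-2\theta .$$
Thus $\zeta(\lambda)=0$ for $\lambda\le1$, and $\zeta(\lambda)\sim\lambda$ as $\lambda\to\infty$.

We use three facts about $G\sim G(n,\lambda/n)$, where $\lambda$ is fixed or tends to infinity.

**(F1)** Up to errors $o_P(n(1+\lambda))$, we have $|G|=n\lambda/2$ and $\operatorname{cyc}G=n\zeta(\lambda)/2$. Only $o_P(n)$ components contain a cycle.

**(F2)** If $\lambda>1$, the largest ("giant") component has $\theta(\lambda)n+o_P(n)$ vertices, and w.h.p. all others have $O(\log n)$.

**(F3)** If $\lambda>1$ and any $o_P(n)$ vertices are deleted, possibly depending on $G$, a component with $\theta(\lambda)n-o_P(n)$ vertices remains.

The first two are classical [17]. The third is [18, Theorem 3.9] for fixed $\lambda$. For $\lambda\to\infty$, apply that theorem to a subgraph $G(n,\lambda_0/n)$ with $\lambda_0$ an arbitrarily large constant.

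We also use Otter's theorem [19]: there are $\alpha^{-K+o(K)}$ unlabelled rooted trees with $K$ edges.

### B. Sparse Correlated Erdős–Rényi Graphs

The pairs of edge indicators of $(G_a,G_b)$ are independent, with
$$P_{A,B}(1,1)=\frac{ds}{n},\qquad P_{A,B}(1,0)=P_{A,B}(0,1)=\frac{d(1-s)}n .$$
Throughout, $s\in(0,1]$ is fixed and
$$d\ge1\text{ is fixed,}\qquad\text{or}\qquad d\to\infty\ \text{ with }\ \log d=o\!\left(\frac{\log n}{\log\log n}\right).\tag{1}$$
The structures are $S_a$ and $S_b$. The common subgraph $H=G_a\cap G_b$ has law $G(n,ds/n)$. Put $\Delta=\lceil d\log^2n\rceil$. By the Chernoff bound, all degrees in $G_a\cup G_b$ are at most $\Delta$ except with probability $n^{-\omega(1)}$.

The local model is a random tree $\mathbb T$. Each vertex has independent Poisson numbers of children with means $ds$, $d(1-s)$ and $d(1-s)$, attached by edges of types $11$, $10$ and $01$. Let $t$ be the subtree reached from the root through types $11$ and $10$, and $t'$ the one reached through types $11$ and $01$. Each is a Poisson$(d)$ Galton–Watson tree. Let $\mathbb P_1$ be their joint law as unlabelled rooted trees, and let $\mathbb P_0$ be the product of the marginals.

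A fixed pair $(d,s)$ is *testable* if there are events $\mathcal A_r$, depending on the first $r$ generations of $(t,t')$, such that
$$\mathbb P_0(\mathcal A_r)\to0\qquad\text{and}\qquad\liminf_{r\to\infty}\mathbb P_1(\mathcal A_r)>0.$$
By [7, Theorems 2 and 3], this fails for $s\le\sqrt\alpha$, and it holds for $s>\sqrt\alpha$ and all $d\ge d_0(s)$.

**Lemma 1.** *Suppose $\Delta^D=n^{o(1)}$. Explore $G_a\cup G_b$ breadth first to depth $D$, from one given vertex or from two distinct ones. There is a coupling under which, except with probability $O(\Delta^{2D+3}/n)$, no vertex is met twice and the explorations equal the first $D$ generations of independent copies of $\mathbb T$.*

*Proof.* Except with probability $n^{-\omega(1)}$, at most $N=2\Delta^{D+1}$ vertices are found in either process. At each step, we exclude edges to vertices already found and replace the multinomial offspring counts by Poisson counts. This costs $O((dN+d^2)/n)$ in total variation. There are at most $N$ steps. ∎

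The coupling extends to independent random marks on vertices and edges.

### C. Problem Formulation

Let $U_a\in\{G_a,S_a\}$ and $U_b\in\{G_b,S_b\}$, with **at least one of them a structure**. An algorithm receives a structure as a uniformly relabelled graph. It recovers a structure if it outputs any graph in that class. By exchangeability, in all three cases the pair of inputs has the law of $(G_a,\Pi(G_b))$, where $\Pi$ is an independent uniform permutation.

Put $L_n=(nd/2)\log n$, which is asymptotic to the entropy of $G_a$. A *side-information code* of rate $R$ encodes $U_a$ into at most $RL_n$ bits. Its decoder sees the message and $U_b$, and must recover $U_a$ w.h.p. The infimum of the achievable rates is $R^*$.

A *distributed code* encodes $U_a$ and $U_b$ separately, at rates $R_a$ and $R_b$. Its decoder must recover both objects w.h.p. A rate $R$ is achievable with side information if and only if $(R,R_b)$ is achievable for some $R_b$. Indeed, a decoder holding $U_b$ can run the second encoder itself, and the second encoder can always send $U_b$ in full.

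Algorithms may use private random bits. They know $d$ and $s$, which we take to be rationals of $O(\log n)$ bits in statements about running time. A code is *fast* if its encoders and decoder run in time $n^{1+o(1)}$ on a random-access machine with adjacency-list inputs. The equivalence above also holds for fast codes and for polynomial-time codes.

## III. Minimum Compression Rate

### A. A Candidate for $R^*$

Three elementary descriptions suggest the answer.

**(D1)** A set of $e$ edges can be described in $e\log n+O(n+e)$ bits. Give in unary the number of edges whose smaller end is $u$, for each $u$, and then list the larger ends.

**(D2)** A forest can be described in $O(n)$ bits if its vertices are renumbered in depth-first order. Record the traversal as a string of parentheses.

**(D3)** Suppose the reader knows a spanning forest of a graph $W$, and a graph $W'$ containing a copy of $W$. Suppose that $W'$ has $O(nd)$ edges and maximum degree at most $\Delta$, and that $o(n)$ components of $W$ contain cycles. Then $W$ can be described in $o(L_n)$ further bits.

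To prove (D3), flag the components with cycles and describe their embedding into $W'$. This takes $\lceil\log n\rceil$ bits for one root in each such component. Every other vertex takes $\lceil\log\Delta\rceil$ bits, given the image of its parent. Finally, mark the edges of $W'$ that belong to the copy.

By (D1) and (D2), a structure costs $\log n$ bits for each edge outside a spanning forest. Define
$$h_a=\begin{cases}1,&U_a=G_a,\\ \lim_n\zeta(d)/d,&U_a=S_a,\end{cases}\qquad\qquad J=\lim_n\frac{\zeta(ds)}d,$$
and define $h_b$ likewise. By (F1), every rate above $h_a$ is achieved by a fast code that ignores the side information. Description (D3) suggests that the side information supplies the $\operatorname{cyc}H$ edges of $H$ outside a spanning forest. This would lower the rate by $J$.

### B. Characterization of the Rate Region

**Theorem 1.** *Assume (1). The closure of the set of achievable pairs is*
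$$R_a\ge h_a-J,\qquad R_b\ge h_b-J,\qquad R_a+R_b\ge h_a+h_b-J.\tag{2}$$
*In particular, $R^*=h_a-J$. If the last inequality fails, the probability of correct decoding tends to zero. For two independent $G(n,d/n)$ graphs, that last assertion holds with $0$ in place of $J$.*

*Proof.* Take a spanning forest $F_H$ of $H$, and extend it to spanning forests $F_a$ of $G_a$ and $F_b$ of $G_b$. All lengths below hold w.h.p. and up to $o(L_n)$.

*Converse part.* Fix the decoder's random bits. When decoding is correct, we append a string to the two messages so that together they determine the labelled pair $(G_a,G_b)$.

If both objects are structures, describe $F_H$, $F_a\setminus F_H$ and $F_b\setminus F_H$ by (D1). Then describe $G_a$ and $G_b$ by (D3), taking the decoder's outputs as $W'$. The appended length is
$$(\operatorname{rk}G_a+\operatorname{rk}G_b-\operatorname{rk}H)\log n.$$
If $U_a=G_a$, mark $F_H$ among the edges of $G_a$, describe $F_b\setminus F_H$ by (D1), and describe $G_b$ by (D3). The appended length is $(\operatorname{rk}G_b-\operatorname{rk}H)\log n$. The case $U_b=G_b$ is symmetric.

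By (F1), in every case the appended length is $\big(2-s-(h_a+h_b-J)\big)L_n$. On the other hand, a pair with typical edge counts has probability at most
$$(d/n)^{|G_a\cup G_b|}=2^{-(2-s-o(1))L_n}.$$
Counting the possible strings bounds the probability of correct decoding by
$$o(1)+2^{(R_a+R_b-h_a-h_b+J+o(1))L_n}.$$
This proves the sum-rate bound. For independent graphs, repeat the argument with $H$ replaced by the empty graph and with the probability bound $(d/n)^{|G_a|+|G_b|}$.

If $(R_a,R_b)$ is achievable, then so is $(R_a,h_b+\varepsilon)$ for every $\varepsilon>0$, because a decoder that has recovered $U_b$ can simulate the second encoder. Hence $R_a\ge h_a-J$. The bound on $R_b$ is symmetric.

*Achievability part.* Given a fixed representative of $S_b$, describe $F_H$ by (D1), $H$ by (D3), and $G_a\setminus H$ by (D1). This specifies $G_a$ in $(|G_a|-\operatorname{cyc}H)\log n$ bits.

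To specify only $S_a$, describe $F_a$ by (D2) and mark $F_H$ in it. Then describe $H$ by (D3) and $G_a\setminus(F_a\cup H)$ by (D1). Since $F_a\cap H=F_H$, this takes $(\operatorname{cyc}G_a-\operatorname{cyc}H)\log n$ bits.

So w.h.p. $U_a$ belongs to a list of size $2^{(h_a-J+o(1))L_n}$ determined by $U_b$, and the same holds with $a$ and $b$ exchanged. Also, w.h.p. $U_b$ belongs to a fixed list of size $2^{(h_b+o(1))L_n}$. At most $2^{(h_a+h_b-J+o(1))L_n}$ pairs satisfy all three conditions.

Bin both objects at random, and decode to the unique such pair in the received bins. A competing pair differs from the true one in the first object, in the second, or in both. The expected number of competitors of each kind vanishes when the corresponding inequality in (2) is strict. ∎

When $d\to\infty$ we obtain $R^*=1-s$, as for two labelled graphs. At fixed degree the labels matter. The side information saves no rate when $ds\le1$. For $d=2$ and $s=1$, an exact unlabelled copy of $G_a$ saves only about $16\%$ of the bits.

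## IV. Codes with Almost Linear Running Time

If $d$ is fixed and $ds\le1$, then $J=0$ and the fast codes of Section III-A are optimal. In this section we assume (1) and one of the following conditions.

**(C1)** $d$ is fixed, $ds>1$, and $(d,s)$ is testable.

**(C2)** $d\to\infty$ and $s>\sqrt\alpha$.

We need three auxiliary results: a test for shallow neighbourhoods, a code that uses a list of candidate edges, and a way to produce that list.

### A. A Test for Shallow Neighbourhoods

**Lemma 2.** *Under (C2), there is a test on the first $O(\log\log d)$ generations of $(t,t')$ that accepts with probability $d^{-\omega(1)}$ under $\mathbb P_0$, and at least $1/2$ under $\mathbb P_1$ for large $n$. Its running time is polynomial in the sizes of the trees and $\log n$.*

*Proof.* We recall the polynomials of [7] and derive the bounds we need for patterns of growing size.

For each finite rooted tree $\tau$, define a function $g_\tau$ recursively, starting with $g_\bullet=1$ for the one-vertex tree. Let $\tau_1,\dots,\tau_p$ be the subtrees at the children of the root of $\tau$, and let $t_1,t_2,\dots$ be those of $t$. With formal variables $x_i$, put $\varphi=\sum_i x_ig_{\tau_i}$ and
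$$\Gamma_\varphi(t)=e^{-\sqrt d\,\mathbb E\varphi}\prod_\nu\Big(1+\frac{\varphi(t_\nu)}{\sqrt d}\Big),\qquad g_\tau(t)=[x_1\cdots x_p]\,\Gamma_\varphi(t).$$
Here $\mathbb E$ refers to the Galton–Watson law. All moments are finite, since $g_\tau$ is bounded by a polynomial in the size of finitely many generations.

For a Poisson process of finite intensity $\eta$, we have $\mathbb E\prod(1+\psi)=\exp\int\psi\,d\eta$. Applying this to the three types of children gives
$$\mathbb E_1[\Gamma_\varphi(t)\Gamma_{\varphi'}(t')]=\exp\big(s\,\mathbb E_1[\varphi(t)\varphi'(t')]\big).$$
The multilinear coefficient on the right is a sum over bijections between the root subtrees of the two patterns. By induction, if $\tau$ has $K$ edges,
$$\mathbb E_1[g_\tau(t)g_{\tau'}(t')]=s^{K}\,|\mathrm{Aut}(\tau)|\,\mathbf 1\{\tau=\tau'\}.\tag{3}$$
The case $s=1$ gives orthogonality for a single tree. In particular, $\mathbb Eg_\tau=0$ for $\tau\ne\bullet$.

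For four copies of $\varphi$ with separate variables, the same identity gives
$$\mathbb E\prod_{j=1}^4\Gamma_{\varphi_j}=\exp\Big(\sum_{I\subseteq[4],\,|I|\ge2}d^{1-|I|/2}\,\mathbb E\prod_{j\in I}\varphi_j\Big).$$
The multilinear coefficient is a sum over at most $(4p)^{4p}$ partitions of the $4p$ variables into blocks of size two to four. Since $d\ge1$, Hölder's inequality in each block gives $\|g_\tau\|_4\le(4p)^p\prod_i\|g_{\tau_i}\|_4$. By induction,
$$\|g_\tau\|_4\le(4K)^K.\tag{4}$$

Let $m$ be the number of rooted trees with $K$ edges, and put $\mu=ms^{K+1}$. Choose the least $K\ge1$ with $\mu^2/m\ge\log^2d$. Since $s^2>\alpha$, Otter's theorem gives $K=O(\log\log d)$. Thus $m$ and $(4K)^{4K}$ are both $d^{o(1)}$. Define
$$Z(t)=\Big(g_\tau(t)/\sqrt{|\mathrm{Aut}(\tau)|}\Big)_{\tau}\in\mathbb R^m,\qquad X(t)=d^{-1/2}\sum_\nu Z(t_\nu),$$
where $\tau$ ranges over the trees with $K$ edges. By (3) and (4), $Z$ is centred, has identity covariance, and satisfies $\mathbb E\|Z\|^4=d^{o(1)}$. The test accepts when

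1. $\|X(t)\|^2\le4m$;
2. $\|Z(t'_\nu)\|\le d^{1/3}$ for every $\nu$;
3. $\langle X(t),X(t')\rangle\ge\mu/2$.

Under $\mathbb P_1$, the pair $(X(t),X(t'))$ is a centred compound Poisson vector. Each half has identity covariance, and the cross-covariance is $s^{K+1}$ times the identity. Every fourth joint cumulant has absolute value at most $(4K)^{4K}/d$. Hence the inner product has mean $\mu$ and variance at most
$$2m+m^2(4K)^{4K}/d\le3m.$$
By the inequalities of Markov and Chebyshev, the three conditions fail with probabilities at most $1/4$, $d^{-1/3+o(1)}$ and $12m/\mu^2$. So the test accepts with probability at least $3/4-o(1)$.

Under $\mathbb P_0$, fix $t$ satisfying condition 1, and put
$$\psi=d^{-1/2}\langle X(t),Z\rangle\,\mathbf 1\{\|Z\|\le d^{1/3}\}.$$
For large $d$ we have $|\psi|\le1$ and $d\,\mathbb E\psi^2\le4m$. Since $Z$ is centred, we also have $d|\mathbb E\psi|\le2\sqrt{m/d}\;\mathbb E\|Z\|^4\le1$. Acceptance implies $\sum_\nu\psi(t'_\nu)\ge\mu/2$. Take $y=\mu/(16m)\le1$ and use $e^z-1\le z+z^2$ for $|z|\le1$. The probability of acceptance is at most
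$$\exp\big(-y\mu/2+d\,\mathbb E(e^{y\psi}-1)\big)\le\exp\big(1-\mu^2/(64m)\big)=d^{-\omega(1)}.$$

The recursion computes all the $g_\tau$ with $2^{O(K)}$ arithmetic operations per vertex. The squared norms and inner products in the test are rational numbers of polynomial length, so the comparisons can be made exactly. ∎

**Lemma 3.** *Under (C1) or (C2), there are a constant $c>0$, a depth $r=O(\log\log n)$, and a relation $\approx$ on rooted trees of depth at most $r$ such that, for large $n$,*
$$\mathbb P_0(t\approx t')\le1/n,\qquad\mathbb P_1(t\approx t')\ge c.$$
*The relation is decidable in time polynomial in the sizes of the trees and $\log n$. It is preserved when further branches are attached to either root.*

*Proof.* Given a test $\approx_0$ and an integer $q\ge1$, define tests $\approx_i$ recursively. Write $t\approx_{i+1}t'$ if generation $q$ of $t$ has distinct vertices $x_1,x_2$, and generation $q$ of $t'$ has distinct vertices $y_1,y_2$, whose descendant trees satisfy
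$$t_{x_1}\approx_i t'_{y_1}\qquad\text{and}\qquad t_{x_2}\approx_i t'_{y_2}.$$

Let $\beta_i$ and $\pi_i$ be the acceptance probabilities of $\approx_i$ under $\mathbb P_0$ and $\mathbb P_1$. Let $N_q$ and $M_q$ be the sizes of generation $q$ in Poisson$(d)$ and Poisson$(ds)$ branching processes, and put $Q=(\mathbb EN_q^2)^2\ge1$. A union bound, and a restriction to vertices reached through type-$11$ edges, give respectively
$$\beta_{i+1}\le Q\beta_i^2,\qquad\pi_{i+1}\ge\mathbb P(\mathrm{Bin}(M_q,\pi_i)\ge2).$$
We choose the parameters so that
$$\mathbb P(\mathrm{Bin}(M_q,c)\ge2)\ge c,\qquad\pi_0\ge c,\qquad Q\beta_0\le\tfrac12.\tag{5}$$

Under (C2), take $q=1$, $c=1/2$, and the test of Lemma 2.

Under (C1), take $c>0$ smaller than both $\theta(ds)$ and $\liminf\mathbb P_1(\mathcal A_r)$. Since $M_q\to\infty$ on survival, the first condition in (5) holds for some constant $q$. A test $\mathcal A_{r_0}$ of large constant depth then meets the other two. We may shrink it to a finite set of pairs of trees, so that it becomes a table lookup.

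Now (5) gives $\pi_i\ge c$ and $\beta_i\le2^{-2^i}$ for all $i$. Take $i=\lceil\log\log n\rceil$. The resulting relation is computed by dynamic programming over pairs of vertices. New branches at a root do not destroy its witnesses. ∎

### B. Coding with a List of Candidate Edges

The next lemma holds for arbitrary edge sets. The encoder does not know the list.

**Lemma 4.** *Let $1\le W=n^{o(1)}$. There is a fast code with the following property. The encoder receives an edge set $E$ of maximum degree at most $\Delta$ and an integer $0\le\gamma\le|E|$, and sends*
$$(|E|-\gamma)\log n+o\big((n+|E|)\log n\big)$$
*bits. For every set $C$ of at most $nW$ vertex pairs with $|C\cap E|\ge\gamma$, the decoder recovers $E$ from the message and $C$ with probability at least $1-1/\log n$.*

*Proof.* List the edges as $u_iv_i$, and send the sequence $(u_i)$ as in (D1). Choose a random linear map $f$ from the binary names of the vertices to $\{0,1\}^b$, where $b=\lceil\log(2\Delta^2W)\rceil=o(\log n)$. Send $f$ and all the values $f(v_i)$.

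Regard $(v_i)$ as a word over a field of size between $2n\Delta$ and $4n\Delta$. Send $|E|-\gamma+2\lceil n/\log n\rceil$ parity symbols of a systematic Reed–Solomon code. Each symbol has $(1+o(1))\log n$ bits, which gives the stated length.

The decoder fills position $i$ with $v$ if $v$ is the only vertex with $u_iv\in C$ and $f(v)=f(v_i)$. Otherwise it declares an erasure. Call position $i$ *spoiled* if some $v\ne v_i$ meets these two conditions. Each pair in $C$ is relevant to at most $2\Delta$ positions, so the expected number of spoiled positions is at most
$$2\Delta\,|C|\,2^{-b}\le n/\log^2n.$$
With probability at least $1-1/\log n$, there are at most $n/\log n$ of them.

An unspoiled position is correct if its edge lies in $C$, and is erased otherwise. Hence the number of erasures plus twice the number of errors is at most the number of parity symbols. Reed–Solomon decoding therefore succeeds. Both encoding and decoding take almost linear time [20]. ∎

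### C. Predicting the Next Batch

Fix an integer $k$. Take $r$ from Lemma 3 and put $\delta=\Delta^{-r-1}$. By (1), $\delta=n^{-o(1)}$. The two encoders independently prepare their graphs as follows.

Each edge receives an independent uniform *time* in $[k]$. Write $G_a^i$ and $G_b^j$ for the subgraphs of edges with times at most $i$ and $j$. Their intersection has law $G(n,\lambda_{ij}/n)$, where
$$\lambda_{ij}=ds\,ij/k^2.$$

Each vertex independently becomes an *anchor* with probability $\delta$. Let $T_a(x)$ be the unlabelled tree of non-backtracking walks of length at most $r$ from $x$ in the whole graph $G_a$, and define $T_b(x)$ likewise. The *sketch* of a graph consists of its anchors and their trees. W.h.p. there are at most $2\delta n$ anchors, and each tree has at most $1/\delta$ vertices. So the sketch takes $O(n)$ bits.

**Lemma 5.** *Fix $i<k$ and $j\le k$ such that $\lambda=\lambda_{ij}>1$ for large $n$, and put $\lambda'=\lambda_{i+1,j}$. Suppose the decoder has both sketches, $G_a^i$ and $G_b^j$, with the vertices of the two graphs numbered in unrelated ways. In time $n^{1+o(1)}$ it can compute a set $C$ of at most $nW$ vertex pairs, where $W=n^{o(1)}$ is deterministic, that contains at least*
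$$\theta(\lambda)^2(\lambda'-\lambda)\,n/2-o_P(nd)$$
*edges of $G_a$ that have time $i+1$ and whose ends are connected in $G_a^i$.*

*Proof.* Put
$$\ell=\Big\lceil\frac{4\log(1/\delta)}{\log\lambda}\Big\rceil,\qquad\Lambda=\Delta^{2r+2\ell+7}.$$
Under (C1), $\lambda$ is a constant larger than one. Under (C2), $\log\lambda\sim\log d$. In both cases,
$$\log\Lambda=O\big(\log d\,\log\log n+(\log\log n)^3\big)=o(\log n).$$

*The algorithm.* Distances are measured in $G_a^i$ and $G_b^j$. Call $(x,w)$ a *link* if $x$ is an anchor of $G_a$, $w$ is an anchor of $G_b$, and $T_a(x)\approx T_b(w)$. The sketches suffice to decide this.

1. Choose $\lceil\log n\rceil$ independent uniform vertices of $G_a$. Let $\mathcal P$ consist of all links $(x,w)$ with $x$ within distance $\ell$ of a chosen vertex.
2. For each $(x,w)\in\mathcal P$, add every link $(x',w')$ with $x'$ within distance $2\ell+1$ of $x$ and $w'$ within distance $2\ell+1$ of $w$. Continue until $\mathcal P$ is closed under this rule.
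3. Let $\mathcal R$ consist of all $(u,z)$ such that, for some $(x,w)\in\mathcal P$, $u$ is within distance $\ell$ of $x$ and $z$ is within distance $\ell$ of $w$.
4. Call $z$ *crowded* if it is the second entry of more than $\Lambda$ pairs in $\mathcal R$. Remove all pairs whose second entry is crowded.
5. Let $C$ consist of all $uv$ for which $(u,z),(v,z')\in\mathcal R$ for some edge $zz'$ of $G_b^j$.

These steps do not depend on how the vertices are numbered, so we analyse them in the true labelling.

*Size and running time.* By Lemmas 1 and 3, if $x\ne w$, then $T_a(x)\approx T_b(w)$ has probability $O(\Delta^{2r+3}/n)$. By Markov's inequality there are w.h.p. at most $n\Delta^{2r+4}$ links.

A ball of radius $D$ has at most $\Delta^{D+1}$ vertices. Thus $|\mathcal R|\le n\Lambda/\Delta$ after step 3, and at most $n/\Delta$ vertices are crowded. After step 4 we have $|C|\le n\Delta\Lambda^2$, so we take $W=\Delta\Lambda^2$.

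Step 1 makes $n^{1+o(1)}$ tests. Step 2 makes $n^{o(1)}$ tests per link, and each test takes time $n^{o(1)}$. The remaining steps enumerate $n^{1+o(1)}$ pairs. If any of these bounds is exceeded, the algorithm stops and returns the empty set.

*Most of the giant component is close to a correct link.* Let $H^\circ=G_a^i\cap G_b^j$, and let $\mathcal G$ be the vertex set of its giant component. Call $v$ *covered* if some $x$ within distance $\ell$ of $v$ in $H^\circ$ gives a link $(x,x)$.

Apply Lemma 1 at $v$, to depth $\ell+r$. Let $M$ count the vertices of generation $\ell$ that are joined to $v$ by edges of $H^\circ$. In the coupled tree, $M$ is the size of generation $\ell$ of a Poisson$(\lambda)$ branching process. Since $\lambda^\ell\ge\delta^{-4}$,
$$\mathbb P(M\ge\delta^{-3})\ge\theta(\lambda)-o(1).\tag{6}$$
For fixed $\lambda$, this holds because $M/\lambda^\ell$ converges to a limit that is positive on survival, by the Kesten–Stigum theorem. For $\lambda\to\infty$, it holds because $M/\lambda^\ell$ has mean one and variance at most $1/(\lambda-1)$.

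Condition on the first $\ell$ generations and their edge marks. Each of the $M$ vertices is an anchor of both graphs with probability $\delta^2$. Its descendants form a pair of trees with law $\mathbb P_1$, which passes the test with probability at least $c$. All these events are independent.

The trees $T_a(x)$ and $T_b(x)$ differ from these descendant trees only by a branch at the root. By Lemma 3, that branch preserves acceptance. So, given $M\ge\delta^{-3}$, the vertex $v$ is covered with probability at least $1-e^{-c/\delta}$.

Moreover, $\delta^{-3}\ge\log^6n$. By (F2), the event in (6) therefore puts $v$ in $\mathcal G$, up to probability $o(1)$. Since $\mathbb P(v\in\mathcal G)=\theta(\lambda)+o(1)$, only $o_P(n)$ vertices of $\mathcal G$ are uncovered.

*The algorithm finds enough of these links.* Delete the uncovered vertices of $\mathcal G$. By (F2) and (F3), there remains a set $V\subseteq\mathcal G$ of covered vertices that is connected in $H^\circ$ and satisfies $|\mathcal G\setminus V|=o_P(n)$. For each $v\in V$, choose a vertex $x_v$ that covers it.

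The choices in step 1 are independent of $V$, so w.h.p. one of them is some $v\in V$. Then $(x_v,x_v)\in\mathcal P$. If $v,v'\in V$ are adjacent in $H^\circ$, then $x_v$ and $x_{v'}$ are within distance $2\ell+1$ in both known graphs. Step 2 therefore finds $(x_v,x_v)$ for every $v\in V$. Consequently $(v,v)\in\mathcal R$ for every $v\in V$ that is not crowded.

*Counting the predicted edges.* Given $H^\circ$, each pair outside $H^\circ$ belongs to $G_a^{i+1}\cap G_b^j$ independently, with probability at least $(\lambda'-\lambda)/n$. Hence at least
$$\theta(\lambda)^2(\lambda'-\lambda)n/2-o_P(nd)$$
such new edges have both ends in $\mathcal G$. They have time $i+1$ in $G_a$, and their ends are connected in $G_a^i$.

Each of them belongs to $C$ unless it touches the set $B$ of vertices of $\mathcal G$ that are crowded or outside $V$. We have $|B|=o_P(n)$ and $\mathbb E\sum_v\deg_H(v)^2\le2nd^2$. By the Cauchy–Schwarz inequality, only $o_P(nd)$ edges of $H$ touch $B$. ∎

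### D. Main Result

**Theorem 2.** *Assume (1) and either (C1) or (C2), and let at least one of $U_a,U_b$ be a structure. Every pair $(R_a,R_b)$ in the interior of the region (2) is achieved by a fast distributed code. In particular, every $R>R^*$ is achieved by a fast side-information code.*

*Proof.* Fix $k$ and $j_0\in\{0,\dots,k\}$. Each encoder draws its times and anchors as in Section IV-C.

An encoder whose object is a structure builds a spanning forest greedily, scanning the edges in order of time. It renumbers the vertices as in (D2), and sends the forest and the times of its edges in $O(n)$ bits. An encoder whose object is labelled uses the empty forest. Each encoder then sends its sketch.

*Batch* $i$ of a graph consists of its edges of time $i$ outside the forest. An edge whose ends are connected by edges of earlier times is never in the forest. So all the edges counted in Lemma 5 belong to batch $i+1$. By (F1), the batches of $G_a$ contain $(h_a+o_P(1))nd/2$ edges in total, and similarly for $G_b$.

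The decoder recovers the first $j_0$ batches of $G_b$, then all batches of $G_a$, and then the remaining batches of $G_b$. Its state $(i,j)$, meaning that it knows $G_a^i$ and $G_b^j$, moves in unit steps along
$$(0,0)\to(0,j_0)\to(k,j_0)\to(k,k).$$
If a step raises $\lambda_{ij}$ from $\lambda$ to $\lambda'$, the corresponding batch is encoded by Lemma 4 with
$$\gamma=\Big\lfloor\big(\theta(\lambda)^2-1/k\big)_+(\lambda'-\lambda)\,n/2\Big\rfloor.$$
An encoder gives up if the hypotheses of Lemma 4 on its batch fail, or if it exceeds its time or length budget.

If $\lambda\le1$, then $\gamma=0$ and the decoder takes $C=\varnothing$. Otherwise it obtains $C$ from Lemma 5, exchanging $a$ and $b$ when necessary. In that case $\lambda'-\lambda\ge ds/k^2$, so w.h.p. $C$ contains at least $\gamma$ edges of the batch.

To bound the error probability, define each list $C$ from the true earlier batches. It is then independent of the hash map used for the current batch, and Lemma 4 applies. The actual decoder uses these same lists until its first error. There are only $2k$ steps, so w.h.p. it recovers both objects. The total running time is $n^{1+o(1)}$.

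It remains to compute the rates. Put $x=j_0/k$. The steps for $G_a$ partition $[0,dsx]$, and the final steps for $G_b$ partition $[dsx,ds]$. Both partitions have mesh at most $d/k$. Since $\theta^2$ is nondecreasing and lies in $[0,1]$, the steps partitioning an interval $[y,z]$ satisfy
$$\sum\gamma\ \ge\ \frac n2\Big(\zeta(z)-\zeta(y)-\frac{2d}k\Big)-k.$$
Let $J(x)=\lim_n\zeta(dsx)/d$. The sketches and forests take $o(L_n)$ bits. By Lemma 4, the two rates are therefore w.h.p. at most
$$h_a-J(x)+\frac2k+o(1)\qquad\text{and}\qquad h_b-J+J(x)+\frac2k+o(1).$$
The function $J(x)$ is continuous and goes from $0$ to $J$ on $[0,1]$. Every interior point of (2) strictly dominates $(h_a-J(x),\,h_b-J+J(x))$ for some $x$. Taking $k$ large and $j_0/k$ close to that $x$ completes the proof. ∎

## V. Codes below Otter's Threshold

The *detection problem* is to distinguish $(G_a,\Pi(G_b))$ from two independent $G(n,d/n)$ graphs, with both error probabilities tending to zero. We apply the familiar principle that a compressor can be used as a test.

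**Theorem 3.** *Assume (1), and let at least one of $U_a,U_b$ be a structure. If a polynomial-time side-information code achieves a rate $R<h_a$, then the detection problem can be solved in randomized polynomial time.*

*Proof.* Given $(G,G')$, encode $G$ and decode with $G'$ as side information. If $U_a=G_a$, accept when the output equals $G$.

If $U_a=S_a$, we use the following result of [21], [22]. For every edge probability $p=p(n)$, a polynomial-time algorithm computes a canonical labelling on an isomorphism-closed class that contains $G(n,p)$ w.h.p. Accept when this algorithm relabels $G$ and the output to the same graph.

For correlated graphs, the inputs have the law for which the code was designed, so the test accepts w.h.p. For independent graphs, acceptance implies correct decoding. Combine the code with a separate code for $U_b$ at rate $h_b+\varepsilon$, where $0<\varepsilon<h_a-R$. The sum of the rates is less than $h_a+h_b$. By the last assertion of Theorem 1, the probability of acceptance tends to zero. ∎

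Ding, Du and Li [10, Theorem 1.9] proved a low-degree lower bound for detection when $s<\sqrt\alpha$. It covers polynomials of degree $D$ with
$$\log D=o\big(\min\{\log n/\log d,\sqrt{\log n}\}\big),$$
which under (1) includes every polylogarithmic degree. This supports the following standard conjecture, which we do not prove.

**Conjecture.** *Under (1), if $s<\sqrt\alpha$, no randomized polynomial-time algorithm solves the detection problem.*

Let $R_{\rm poly}$ be the infimum of the rates of polynomial-time side-information codes. Theorems 1–3, the codes of Section III-A and [7, Theorem 3] give the following.

**Corollary 1.** *Assume (1), and let at least one of $U_a,U_b$ be a structure.*

1. *If $s>\sqrt\alpha$, and $d$ is either a sufficiently large constant (depending on $s$) or tends to infinity, then $R_{\rm poly}=R^*=h_a-J$.*
2. *If $s<\sqrt\alpha$ and the conjecture holds, then $R_{\rm poly}=h_a$.*

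*For $d\to\infty$, these two values are $1-s$ and $1$.*

## VI. Discussion

In the sparse regime, unlabelled side information is worth $\log n$ bits for each independent cycle that it shares with the source. Under (C1) or (C2), all of this saving is available in almost linear time. Two observations make this possible. An edge becomes cheap once its ends are known up to $n^{o(1)}$ possibilities, which is much weaker than an alignment. Also, the sketches contain full neighbourhoods, so the test sees the full correlation even when few edges have been decoded.

Our results are first order. The overhead is $o(L_n)$ but decays slowly, so the construction is not yet practical. At fixed degree it would be interesting to find the term of order $n$ in the minimum length, as was done for labelled graphs in [4].

We also leave $R_{\rm poly}$ undetermined for fixed pairs with $s\ge\sqrt\alpha$ and $ds>1$ that are not testable, and at $s=\sqrt\alpha$ when $d\to\infty$. A reduction from partial alignment to compression would settle the fixed-degree case under the conjecture of [6].
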